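# Sharp Mesh- and Barrier-Independent Iteration Counts for Preconditioned Interior-Point Gauss-Newton Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case iteration complexity of two preconditioned Krylov solvers for the interior-point (IP)-Gauss-Newton systems of PDE- and bound-constrained optimization. Hartland, Petra, Petra and Wang bounded the spectrum of the block Gauss-Seidel preconditioned matrix. They left open whether the number of GMRES iterations is independent of the mesh and of the log-barrier parameter. We prove that it is, for the unmodified and possibly defective matrix, whenever the linearized state and adjoint equations are uniformly stable. For their nonlinear elliptic coefficient problem, posed in any dimension $d$, we also prove the eigenvalue decay that they assume and find the exact order of the iteration count. With regularization parameter $\gamma\le 1/2$, tolerance $\tau\le\gamma$ and $L=\log(1/\tau)$, this order is

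$$\gamma^{-\frac{d}{2d+4}}L^{\frac{d}{d+2}}+\frac{L}{\log(2+\gamma^{d/4}L)} .$$

The upper bound holds for every log-barrier Hessian. The matching lower bound holds for the finite element systems themselves, on all sufficiently fine meshes, at every linearization point that is smooth and nondegenerate somewhere in the observed region. The same count is sharp for the reduced-space conjugate gradient (CG) solver.

## 1 Introduction

Coefficients of partial differential equations (PDEs) are often inferred from partial observations of the state, subject to pointwise bounds that keep the model meaningful. An interior-point method reduces such a problem to a sequence of saddle-point linear systems. These become ill-conditioned as the mesh size $h$, the log-barrier parameter $\mu$ and the regularization parameter $\gamma$ decrease. The cost of the method depends on how the preconditioned Krylov solver responds to each of the three.

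Hartland et al. [1] solve these systems by GMRES with a block Gauss-Seidel preconditioner from [2]. Their main result [1, Proposition 1] places the $j$-th eigenvalue of the preconditioned matrix in $[1,1+\sigma_j]$, where $\sigma_j$ does not involve the barrier. Mesh-independent decay of the $\sigma_j$ is assumed, under the name Property (P).

Eigenvalues alone do not control GMRES [3], and here the preconditioned matrix is typically defective. The residual estimate [1, Proposition 5] therefore concerns a perturbed system, and it contains an eigenvector condition number that is not estimated. For the system that they actually solve, the authors report mesh- and barrier-independent iteration counts and state that they could not prove this behavior.

In this work we supply a proof, and we identify the dependence on the remaining parameters. Section 2 fixes the setting, and Section 3 gives residual bounds for the general problem class. Section 4 treats the nonlinear elliptic problem of [1] and ends with the main result, Proposition 5. For $d=2$ and $\log(1/\gamma)\le L\le\gamma^{-1/2}$, it says that the worst-case iteration count is of exact order

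$$\gamma^{-1/4}\sqrt{\log(1/\tau)} .$$

Section 5 compares this law with the counts reported in [1].

**Related work.** Southworth, Sivas and Rhebergen [4] reduce block triangular preconditioned GMRES to the preconditioned Schur complement problem, by inserting a factor $1-t$ in the residual polynomial. We use this device twice over. The second factor lets us move to the barrier-dependent inner product, in which the Schur complement problem is self-adjoint, and back at a barrier-independent cost. The remaining polynomial is the classical combination of outlier factors and a Chebyshev polynomial [5, 6].

Superlinear bounds for compact perturbations of the identity are given by Moret [7]. Mesh-independent versions are due to Axelsson and Karátson [8, 9], who also treat PDE-constrained optimization. Francesconi et al. [10] express such bounds through Laplace eigenvalues for convection-diffusion problems, and examine the sharpness of the residual bound mainly numerically. Dependence on the regularization parameter is analyzed for MINRES in [11, 12], with emphasis on severely ill-posed problems.

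The Krylov lower bounds known to us concern prescribed eigenvalue distributions [13] or worst cases over a class of matrices [14]. They do not apply to a given PDE, whose eigenvalues might cluster and so accelerate convergence. Our lower bound starts from the Lagrange interpolation argument of Greenbaum [15]. To find suitable nodes in the spectrum we use coherent states [16, Chapter 12] and Minami's level-spacing estimate [17], as proved by Combes, Germinet and Klein [18]. Level spacing for continuum random operators is studied in [19]. We need only the existence of one perturbation that produces polynomially large gaps, and we prove this directly.

**Contributions.** The results are: (1) a residual bound for unperturbed block Gauss-Seidel preconditioned GMRES that needs no diagonalizability and is uniform over all log-barrier Hessians, which settles the question left open in [1]; (2) a proof of Property (P), with an explicit rate, for the elliptic coefficient problem with an arbitrary observed region; (3) matching upper and lower bounds on the GMRES and CG iteration counts for that problem, jointly in the regularization parameter and the tolerance. Most of the work goes into the lower bound in (3).

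## 2 Preliminaries

This section recalls the linear systems, solvers and stopping criteria of [1].

**Notation.** For a symmetric positive definite matrix $M$ we write $\|x\|_M^2=x^\top Mx$, and $\kappa(\cdot)$ is the spectral condition number. The order $\preceq$ is that of quadratic forms. The $j$-th largest eigenvalue is $\lambda_j(\cdot)$, taken to be zero when $j$ exceeds the dimension. For a bilinear form $a$ we abbreviate $a(\psi)=a(\psi,\psi)$. The letters $c,C$ denote positive constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$.

### 2.1 IP-Gauss-Newton linear systems

One minimizes $f_{\rm misfit}(u)+f_{\rm reg}(\rho)$ subject to a discretized PDE and the bound $\rho\ge\rho_\ell$. Each optimization step solves $Ax=b$ for the update $x=(x_u,x_\rho,x_\lambda)$ of the state, parameter and adjoint. The matrix and its block Gauss-Seidel preconditioner are

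$$A=\begin{bmatrix}H&0&J_u^\top\\0&W&J_\rho^\top\\J_u&J_\rho&0\end{bmatrix},\qquad \tilde A=\begin{bmatrix}H&0&J_u^\top\\0&W&J_\rho^\top\\J_u&0&0\end{bmatrix},\qquad W=R+H_{\rm bar}.$$

Here $H\succeq0$ and $R\succ0$ are the misfit and regularization Hessians. The matrices $J_u,J_\rho$ are the Jacobians of the PDE-constraint, and $J_u$ is invertible.

Let $M_u$ and $M$ be the state and parameter mass matrices, and let $M_L$ be the lumped version of $M$. With $z>0$ the multiplier of the bound constraint, the log-barrier Hessian is

$$H_{\rm bar}=M_L\,\mathrm{diag}\big(z/(\rho-\rho_\ell)\big).\tag{1}$$

This is the term that degenerates as $\mu\to0$. Our upper bounds use only $H_{\rm bar}\succeq0$.

We set

$$G=J_u^{-1}J_\rho,\qquad Z=J_u^{-\top}HG,\qquad \hat H_d=G^\top HG,\qquad S=W^{-1}\hat H_d,$$

$$\sigma_j=\lambda_j(R^{-1}\hat H_d),\qquad \delta_m=\prod_{j=1}^m\frac{\sigma_j}{1+\sigma_j}.$$

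The matrix $S$ is self-adjoint in the $W$ inner product. Since $W\succeq R$, the min-max principle gives, as in [1],

$$0\le\lambda_j(S)\le\sigma_j.\tag{2}$$

### 2.2 Solvers and stopping criteria

The *full-space solver* is unrestarted GMRES applied to $\tilde A^{-1}Ax=\tilde A^{-1}b$. It minimizes a norm of $\tilde r_k=\tilde A^{-1}(b-Ax_k)$, and its relative residual is $\varrho_k=\|\tilde r_k\|/\|\tilde r_0\|$. With $\mathbb M=\mathrm{diag}(M_u,M,M_u)$, we allow two norms:

- the Euclidean norm, used in [1], for which we put $\chi=\kappa(\mathbb M)^{1/2}$;
- the $\mathbb M$-norm, for which we put $\chi=1$.

For nodal bases on quasi-uniform meshes, $\chi$ is bounded independently of $h$ in both cases.

The *reduced-space solver* is CG applied to the Schur complement $\hat H=W+\hat H_d$, with preconditioner $W$. Its relative residual is $\varrho_k=\|r_k\|_{W^{-1}}/\|r_0\|_{W^{-1}}$.

Each solver stops once $\varrho_k\le\tau$. We denote by $N(\tau)$ the number of steps taken, maximized over all nonzero initial residuals. As in the analysis of [1], arithmetic and subblock solves are exact.

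## 3 Barrier-independent residual bounds

We quantify the stability of the linearized state and adjoint equations as follows.

**Property (B).** *The constants $\beta,\gamma>0$ satisfy, for all $x$,*

$$R\succeq\gamma M,\qquad \|Gx\|_{M_u}\le\beta\|x\|_M,\qquad \|Zx\|_{M_u}\le\beta\|x\|_M,\qquad \hat H_d\preceq\beta^2M .$$

Such constants exist for every system of Section 2.1, and they do not involve $H_{\rm bar}$. Section 4.2 shows that they are mesh independent for the problem of [1].

### 3.1 Full-space GMRES solves

**Proposition 1.** *Assume Property (B), and let $\Gamma=(\beta^2/\gamma)(2\beta+\beta^2/\gamma)$. Let $m,l\ge0$ be integers, and let $\sigma>0$ satisfy $\sigma\ge\sigma_{m+1}$. For every $H_{\rm bar}\succeq0$ and every initial residual, the full-space solver satisfies*

$$\varrho_{m+l+2}\le 2\chi\Gamma\,\delta_m\,\big(1+2\sigma^{-1/2}\big)^{-l}.\tag{3}$$

*Proof.* Let $Px=x_\rho$. Since $(A-\tilde A)x=(0,0,J_\rho x_\rho)$, block substitution gives

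$$\tilde A^{-1}A=I+FP,\qquad Fy=(Gy,\;Sy,\;-Zy),\qquad PF=S.\tag{4}$$

For a polynomial $q$ with $q(-1)=1$, put $p(t)=(t-1)^2q(t-1)$. Then $p(0)=1$. Because $(FP)^j=FS^{j-1}P$ for $j\ge1$,

$$p(\tilde A^{-1}A)=F\,q(S)\,S\,P .$$

By Property (B) and $W\succeq\gamma M$,

$$\|Sy\|_W^2=(Sy)^\top\hat H_d\,y\le\beta^2\|Sy\|_M\|y\|_M\le\beta^2\gamma^{-1/2}\|Sy\|_W\|y\|_M .$$

Let $|q|_S$ be the maximum of $|q|$ on the spectrum of $S$. Self-adjointness in the $W$ inner product yields

$$\|q(S)Sy\|_M\le\gamma^{-1/2}|q|_S\,\|Sy\|_W\le(\beta^2/\gamma)\,|q|_S\,\|y\|_M .$$

The case $q=1$ shows that $\|Fy\|_{\mathbb M}\le(2\beta+\beta^2/\gamma)\|y\|_M$. Hence the $\mathbb M$-norm of $p(\tilde A^{-1}A)$ is at most $\Gamma|q|_S$. By the minimization property of GMRES,

$$\varrho_{\deg q+2}\le\chi\Gamma\,|q|_S .$$

Write $s_j=\lambda_j(S)$, let $T_l$ be the Chebyshev polynomial of degree $l$, and choose

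$$q(s)=\frac{T_l(1-2s/\sigma)}{T_l(1+2/\sigma)}\prod_{j=1}^m\frac{s_j-s}{s_j+1}.\tag{5}$$

This polynomial vanishes at $s_1,\dots,s_m$. For $i>m\ge j$ we have $0\le s_j-s_i\le s_j$, and $s_i\in[0,\sigma]$ by (2). Moreover,

$$T_l(1+2/\sigma)\ge\tfrac12\Big(1+2/\sigma+\sqrt{(1+2/\sigma)^2-1}\Big)^l\ge\tfrac12\big(1+2\sigma^{-1/2}\big)^l .$$

Using (2) once more, we get $|q|_S\le2\delta_m(1+2\sigma^{-1/2})^{-l}$. ∎

The right-hand side of (3) does not depend on $H_{\rm bar}$. If $\beta$, $1/\gamma$ and $\chi$ are bounded under refinement, the choice $m=0$, $\sigma=\beta^2/\gamma$ already bounds $N(\tau)$ independently of $h$ and $\mu$. If the $\sigma_j$ also tend to zero uniformly in $h$, convergence is uniformly superlinear.

**Remark 1.** The estimate [1, Proposition 5] for the perturbed system has the form $\delta_k\,\kappa(Y)$. The eigenvector matrix $Y$ is block triangular, with a diagonal block $W^{-1/2}Q$ in which $Q$ is orthogonal. Therefore $\kappa(Y)\ge\kappa(W)^{1/2}$, so that estimate inherits the ill-conditioning caused by the mesh and the barrier.

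### 3.2 Reduced-space CG solves

**Proposition 2.** *Under the hypotheses of Proposition 1, the reduced-space solver satisfies*

$$\varrho_{m+l}\le2(1+\beta^2/\gamma)^{1/2}\,\delta_m\,\big(1+2\sigma^{-1/2}\big)^{-l}.$$

*Proof.* CG minimizes $\|r_k\|_{\hat H^{-1}}$. Thus $\|r_{m+l}\|_{\hat H^{-1}}\le|q|_S\|r_0\|_{\hat H^{-1}}$, with $q$ as in (5). The claim follows from $W\preceq\hat H\preceq(1+\beta^2/\gamma)W$. ∎

## 4 Iteration complexity for a nonlinear elliptic problem

### 4.1 Problem setup

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polytope, and let $\omega\subset\Omega$ be open and nonempty. Consider

$$\min_{u,\rho}\ \tfrac12\|u-u_{\rm obs}\|_{L^2(\omega)}^2+\tfrac\gamma2\|\rho\|_{H^1(\Omega)}^2$$

subject to $\rho\ge1$ and

$$-\nabla\cdot(\rho\nabla u)+u+u^3/3=g\ \text{ in }\Omega,\qquad \rho\,\partial_nu=0\ \text{ on }\partial\Omega .$$

The example in [1] is the unit square, with $\omega$ its left half.

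All fields are discretized in the lowest-order continuous Lagrange space $\mathcal V_h$, on a quasi-uniform family of simplicial or rectangular meshes. The nodes are $y_i$ and the basis functions are $\phi_i$. We identify finite element functions with their coefficient vectors.

Fix $\beta\ge1$. An iterate $(u_h,\rho_h)$ is *admissible* if $\rho_h>1$, as the interior-point method guarantees, and $\|\nabla u_h\|_{L^\infty}\le\beta$. It need not satisfy the PDE, and no upper bound on $\rho_h$ is required.

At such an iterate, $J_u$ is the matrix of

$$b_h(v,\phi)=\int_\Omega\rho_h\nabla v\cdot\nabla\phi+(1+u_h^2)\,v\phi,\qquad b_h(v)\ge\|v\|_{H^1}^2 .$$

For $\psi\in L^2(\Omega)$, define $\mathcal G_h\psi\in\mathcal V_h$ by

$$b_h(\mathcal G_h\psi,\phi)=\int_\Omega\psi\,\nabla u_h\cdot\nabla\phi\qquad\forall\phi\in\mathcal V_h.\tag{6}$$

Then $G$ represents $\mathcal G_h$ on $\mathcal V_h$. The matrices $\hat H_d$ and $R$ represent the forms $a_h(\psi)=\|\mathcal G_h\psi\|^2_{L^2(\omega)}$ and $\gamma\|\psi\|_{H^1}^2$.

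### 4.2 Discretization-independent eigenvalue decay

**Proposition 3.** *On every mesh and at every admissible iterate, Property (B) holds with the constants $\beta,\gamma$ of Section 4.1, and*

$$\sigma_j\le C_\Omega\,\beta^2\gamma^{-1}j^{-4/d},\qquad j\ge1.\tag{7}$$

*Proof.* Testing (6) with $\mathcal G_h\psi$ gives $\|\mathcal G_h\psi\|_{H^1}\le\beta\|\psi\|_{L^2}$. The function $Z\psi$ solves $b_h(Z\psi,\phi)=\int_\omega\phi\,\mathcal G_h\psi$, so $\|Z\psi\|_{H^1}\le\|\mathcal G_h\psi\|_{L^2}$. Property (B) follows.

Let $\nu_1\le\nu_2\le\cdots$ be the Neumann eigenvalues of $1-\Delta$ on $\Omega$. By Weyl's law, $\nu_i\ge c_\Omega i^{2/d}$. Require both $\psi\in\mathcal V_h$ and $\mathcal G_h\psi$ to be $L^2$-orthogonal to the first $i-1$ eigenfunctions. Under these $2i-2$ linear conditions,

$$a_h(\psi)\le\nu_i^{-1}\|\mathcal G_h\psi\|_{H^1}^2\le\beta^2\nu_i^{-1}\|\psi\|_{L^2}^2\le\beta^2\nu_i^{-2}\|\psi\|_{H^1}^2 .$$

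By min-max, $\sigma_{2i}\le\sigma_{2i-1}\le\beta^2/(\gamma\nu_i^2)$. ∎

### 4.3 A lower bound on the residuals

A family of admissible iterates, one for each mesh, is *regular* if two conditions hold:

- $(u_h,\rho_h)$ converges in $W^{1,\infty}\times L^\infty$ to a pair $(u,\rho)$ as $h\to0$;
- on some closed ball $B\subset\omega$, the functions $u,\rho$ are $C^\infty$ and $\nabla u$ has no zero.

Interpolating the true fields of [1, Section 5.1] gives such a family, after adding $h$ to the parameter to keep it interior. Constants in the lower bounds may depend on $\Omega$, $\omega$, $\beta$, $u$, $\rho$ and the mesh family. They never depend on $h$, $\gamma$ or $\tau$.

Define $b$, $\mathcal G$ and $a$ as in Section 4.1, with $(u,\rho)$ and $H^1(\Omega)$ in place of $(u_h,\rho_h)$ and $\mathcal V_h$. For $0\le D\in L^\infty(\Omega)$, put

$$w_D(\psi)=\|\psi\|_{H^1}^2+\int_\Omega D\psi^2 .$$

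Let $t_1(D)\ge t_2(D)\ge\cdots$ be the min-max eigenvalues of the compact form $a$ relative to $w_D$ on $H^1(\Omega)$. The proof of Proposition 3 applies unchanged and gives

$$a(\psi)\le\beta^2\|\psi\|_{L^2}^2,\qquad t_j(D)\le Cj^{-4/d}.\tag{8}$$

**Proposition 4.** *Fix a regular family. For every integer $n\ge n_0$ there are $h_n>0$ and a continuous function $D:\overline\Omega\to[\frac12,2]$ with the following property. Let $h\le h_n$ and $\gamma>0$, and take $z_i=\gamma D(y_i)(\rho_h(y_i)-1)$ in (1). Then each solver has an initial residual for which*

$$\varrho_k\ge c\,n^{-3/2-2/d}\,\Pi_n^{-1}\quad\text{for all }k<n,\qquad \Pi_n=\prod_{j=1}^n\Big(1+\frac{C\gamma\,n^{2+4/d}}{j^2}\Big).\tag{9}$$

*The constants $n_0,c,C$ are independent of $n$, $h$ and $\gamma$.*

*Proof.* Proposition 9 in Appendix C provides $D$, together with distinct eigenvalues $\zeta_1,\dots,\zeta_n$ among the $t_l(D)$, such that

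$$\zeta_j\ge c\,j^2n^{-2-4/d},\qquad \prod_{i\ne j}\big|1-\zeta_j/\zeta_i\big|\ge\tfrac14 .\tag{10}$$

*Transfer to the mesh.* With the stated multiplier, $W/\gamma$ is the matrix of

$$w^h(\psi)=\|\psi\|_{H^1}^2+\sum_i D(y_i)\,\psi(y_i)^2\int_\Omega\phi_i .$$

The $\phi_i$ are nonnegative and sum to one. An elementwise inverse estimate gives $\sum_i\int\phi_i\,|\psi(y_i)-\psi|^2\le Ch^2\|\nabla\psi\|_{L^2}^2$. Since $D$ is uniformly continuous, $|w^h(\psi)-w_D(\psi)|\le o(1)\|\psi\|^2_{H^1}$ on $\mathcal V_h$ as $h\to0$.

By Strang's lemma, the uniformly bounded operators $\mathcal G_h:L^2\to H^1$ converge strongly to $\mathcal G$. The convergence is uniform on the unit ball of $H^1$, which is precompact in $L^2$. So also $|a_h(\psi)-a(\psi)|\le o(1)\|\psi\|_{H^1}^2$.

The Ritz values of $(a,w_D)$ on $\mathcal V_h$ converge to the $t_l(D)$. Hence, for each $l$, the $l$-th eigenvalue of $(a_h,w^h)$ tends to $t_l(D)$. None of these forms involves $\gamma$. For $h\le h_n$ we therefore obtain discrete eigenvalues, again called $\zeta_j$, that satisfy (10) with $c/2$ and $1/8$ in place of $c$ and $1/4$. Let $e_j$ be corresponding $w^h$-orthonormal eigenvectors, so that $Se_j=(\zeta_j/\gamma)e_j$.

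*Interpolation.* Let $p$ have degree less than $n$, with $p(0)=1$, and put $p_j=p(1+\zeta_j/\gamma)$. Interpolate $t\mapsto p(1+t/\gamma)$ at the $\zeta_j$ and evaluate at $t=-\gamma$. This gives

$$1=\sum_jp_j\prod_{i\ne j}\frac{1+\gamma/\zeta_i}{1-\zeta_j/\zeta_i}\le8\,\Pi_n\sum_j|p_j| .\tag{11}$$

*GMRES.* Let $e=\sum_je_j$ and $\tilde r_0=(0,e,0)$. Then $\|\tilde r_0\|_{\mathbb M}^2\le w^h(e)=n$. For $k<n$ we have $\tilde r_k=p(\tilde A^{-1}A)\tilde r_0$ with $p$ as above. By (4),

$$P\tilde r_k=p(I+S)e=\sum_jp_je_j .$$

Property (B), the Cauchy-Schwarz inequality, (10) and (11) now give

$$\beta^2\|\tilde r_k\|_{\mathbb M}^2\ge a_h(P\tilde r_k)=\sum_j\zeta_jp_j^2\ge\frac{\big(\sum_j|p_j|\big)^2}{\sum_j1/\zeta_j}\ge c\,n^{-2-4/d}\,\Pi_n^{-2}.$$

This proves (9) in the $\mathbb M$-norm. The argument holds for every $p$, so the Euclidean case follows with the loss of a factor $\chi$.

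*CG.* Take $r_0=We$. Then $W^{-1}r_k=p(I+S)e$, so $\varrho_k^2=n^{-1}\sum_jp_j^2$. By (11), $\varrho_k\ge(8n\Pi_n)^{-1}$, which implies (9). ∎

The weights $z_i/(\rho_h(y_i)-1)$ in this construction lie in $[\gamma/2,2\gamma]$. The worst case is thus attained by a well-conditioned log-barrier Hessian.

### 4.4 The sharp iteration count

**Proposition 5 (main result).** *Let $0<\tau\le\gamma\le\frac12$ and $L=\log(1/\tau)$, and set*

$$\Phi=\gamma^{-\frac{d}{2d+4}}L^{\frac{d}{d+2}}+\frac{L}{\log(2+\gamma^{d/4}L)} .$$

*The following statements hold for the full-space solver, in either norm, and for the reduced-space solver.*

*(a) On every mesh, at every admissible iterate and for every log-barrier Hessian, $N(\tau)\le C\Phi$. The constant depends only on $\Omega$, $\beta$ and a bound for $\chi$.*

*(b) For every regular family there is $c>0$, independent of $\gamma$ and $\tau$, such that $\max_{z>0}N(\tau)\ge c\,\Phi$ for all $h\le h_0(\gamma,\tau)$.*

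*(c) For every regular family and fixed $\gamma$, as $\tau\to0$,*

$$\limsup_{h\to0}\ \max_{z>0}N(\tau)=\Big(\frac d4+o(1)\Big)\frac{L}{\log L}.$$

*Proof.* Let $E(x)=x\log(1+\sqrt\gamma\,x^{2/d})$, and let $x_*$ solve $E(x_*)=L$. The quotient $E(x)/x$ is increasing. Also $x_*\ge1$, since $E(1)\le\log2\le L$.

With $y=\gamma^{d/4}x_*$ and $\ell=\gamma^{d/4}L$, the equation for $x_*$ reads $y\log(1+y^{2/d})=\ell$. Thus $y\asymp\ell^{d/(d+2)}$ for $\ell\le1$, and $y\asymp\ell/\log(2+\ell)$ for $\ell\ge1$. In each range the stated expression dominates the other up to a constant. Hence $x_*\asymp\Phi$.

(a) Apply Propositions 1 and 2 with $m=l=n$ and $\sigma=C_\Omega\beta^2\gamma^{-1}n^{-4/d}$, as (7) permits. After $2n+2$ GMRES steps, or $2n$ CG steps, the relative residual is at most

$$C\gamma^{-2}e^{-cE(n)}\le e^{C'L-cE(n)} .$$

For $\theta\ge1$ and $n=\lceil\theta x_*\rceil$ we have $E(n)\ge\theta L$. A large enough constant $\theta$ makes the bound at most $e^{-L}=\tau$.

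(b) For $y>0$,

$$\frac1n\sum_{j=1}^n\log\Big(1+\frac{y^2n^2}{j^2}\Big)\le\int_0^1\log\Big(1+\frac{y^2}{s^2}\Big)ds=\log(1+y^2)+2y\arctan\frac1y\le7\log(1+y).$$

Taking $y^2=C\gamma n^{4/d}$ shows that $\log\Pi_n\le CE(n)$.

Let $n=\lfloor\theta x_*\rfloor$ with a constant $\theta\in(0,1]$, so that $E(n)\le\theta L$. Since $\gamma\ge e^{-L}$, we have $x_*\le CL\,e^{Ld/(2d+4)}$. Moreover,

$$\Big(\frac32+\frac2d\Big)\frac d{2d+4}=\frac{3d+4}{4d+8}<\frac34 .$$

It follows that $n^{3/2+2/d}\le C\theta\,e^{3L/4}$. If $n\ge n_0$, then (9) gives

$$\varrho_k\ge c\,\theta^{-1}e^{-3L/4-C\theta L}\qquad\text{for all }k<n .$$

Fix $\theta$ so small that $c/\theta>1$ and $C\theta\le1/4$. Then $\varrho_k>\tau$ for all $k<n$, so $N(\tau)\ge n\ge\theta x_*/2$. If instead $n<n_0$, then $x_*<n_0/\theta$, and the trivial bound $N(\tau)\ge1$ suffices.

(c) For fixed $\gamma$, (7) gives $\delta_m\le C^m(m!)^{-4/d}$. Propositions 1 and 2 with $l=0$ then bound the relative residual by $\exp(-\frac4dm\log m+O(m))$ within $m+2$ steps. In the other direction,

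$$\Pi_n\le(1+C\gamma n^{4/d})^n\,\frac{n^{2n}}{(n!)^2}=\exp\Big(\frac4dn\log n+O(n)\Big).$$

So (9) gives a lower bound of the same form. Solving $\frac4dn\log n+O(n)=L$ for $n$ proves the claim. ∎

**Remark 2.** The upper bound extends beyond this setting in three ways.

- For $\tau>\gamma$ one has $N(\tau)\le N(\gamma)$, so mesh and barrier independence hold at every tolerance.
- Proposition 3 holds for any conforming finite element space. For CG, and for GMRES in the $\mathbb M$-norm, part (a) therefore needs no assumption on the mesh or the polynomial degree.
- Part (a) holds, with $d$ replaced by $4/s$, for any problem with Property (B) and $\sigma_j\le C\gamma^{-1}j^{-s}$.

**Remark 3.** Take $d=2$ and $\tau=\gamma$, and ignore logarithms. A condition number estimate gives $\gamma^{-1/2}$ iterations. Inserting (7) into the factor $\delta_k$ of [1] gives $\gamma^{-1/3}$, even if $\kappa(Y)$ is disregarded. The true worst-case order is $\gamma^{-1/4}$.

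## 5 Comparison with reported numerical results

For $d=2$ and $L\le\gamma^{-1/2}$, one has $\Phi\asymp\gamma^{-1/4}\sqrt L$. The table lists the mean GMRES counts of [1, Table 3], obtained with $\tau=10^{-8}$, next to an affine function of $\gamma^{-1/4}$.

| $\gamma$ | $10^{-5}$ | $10^{-4}$ | $10^{-3}$ | $10^{-2}$ | $10^{-1}$ |
|---|---|---|---|---|---|
| Reported in [1] | 12.4 | 8.7 | 6.6 | 5.3 | 4.7 |
| $3.85+0.48\,\gamma^{-1/4}$ | 12.39 | 8.65 | 6.55 | 5.37 | 4.70 |

The two coefficients are fitted, and the data are averages on one coarse mesh. The agreement is an illustration only and plays no part in the proofs.

## 6 Conclusion

We showed that block Gauss-Seidel preconditioned GMRES solves the unmodified IP-Gauss-Newton systems in a number of steps bounded independently of the mesh and the barrier. For the nonlinear elliptic coefficient problem, we found the exact order of the worst-case GMRES and CG counts for all $\tau\le\gamma\le1/2$. For fixed $\gamma$ we also found the leading constant as $\tau\to0$.

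The analysis assumes exact subblock solves and, in Section 4, a bound on the gradient of the state iterate. The lower bound is a worst case over multipliers and initial residuals. It does not assert that a particular optimization run meets that case.

## Appendix

The appendices construct the eigenvalues used in (10). Appendix A shows that short spectral windows contain many eigenvalues. Appendix B separates these eigenvalues by a small change of $D$. Appendix C selects interpolation nodes from them. Throughout, $(u,\rho)$ is the limit of a regular family, and $w_1$ and $t_j(1)$ refer to $D\equiv1$.

## A Eigenvalues in short windows

**Proposition 6.** *There are $c_1,t_*>0$ such that, for $0<t\le t_*$ and $t^{1/10}\le\eta\le1$, at least $c_1\eta\,t^{-d/4}$ indices $j$ satisfy $|\log(t_j(1)/t)|\le\eta$.*

*Proof.* We work in the complexification of $H^1(\Omega)$, with inner product $w_1$ and norm $\|\cdot\|$. Let $\mathcal S$ be the compact self-adjoint operator that represents $a$, and let $\mathcal L=-\nabla\cdot\rho\nabla+1+u^2$. Then $\mathcal S\psi$ is found by solving, weakly and with natural boundary conditions,

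$$\mathcal Lv=-\nabla\cdot(\psi\nabla u),\qquad \mathcal L\tilde v=1_\omega v,\qquad (2-\Delta)\,\mathcal S\psi=\nabla u\cdot\nabla\tilde v.\tag{12}$$

Indeed, $v=\mathcal G\psi$, and for real $\psi'$ we have $a(\psi,\psi')=b(\tilde v,\mathcal G\psi')=\int\psi'\,\nabla u\cdot\nabla\tilde v$.

Put $\Lambda=t^{-1/4}$, $r=\Lambda^{-1/2}$ and

$$\mathfrak p(y_0,\xi)=\frac{(\xi\cdot\nabla u(y_0))^2}{\rho(y_0)^2\,|\xi|^6}.$$

Let $B'$ be the ball concentric with $B$ of half the radius. Let $\Sigma$ be the set of $(y_0,\xi)\in B'\times(\mathbb R^d\setminus\{0\})$ with

$$|\xi\cdot\nabla u(y_0)|\ge\tfrac12|\xi|\,|\nabla u(y_0)|,\qquad |\log(\mathfrak p(y_0,\xi)/t)|\le\eta/2 .$$

The function $\mathfrak p$ is homogeneous of degree $-4$ in $\xi$. Polar coordinates show that $|\xi|\asymp\Lambda$ on $\Sigma$ and that $|\Sigma|\ge c\,\eta\Lambda^d$.

*Approximate eigenfunctions.* For $(y_0,\xi)\in\Sigma$, a *packet of order $\nu$* is a function

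$$\Lambda^\nu r^{-d/2}e^{i\xi\cdot y}f\big((y-y_0)/r\big).$$

Here $f$ is smooth and supported in the unit ball, and $f$ and each of its derivatives are bounded uniformly in $t,y_0,\xi$. For small $t$ a packet is supported in the interior of $B$. Its $L^2$ norm is $O(\Lambda^\nu)$ and its $H^1$ norm is $O(\Lambda^{\nu+1})$. On a packet of order $\nu$:

- multiplication by $g\in C^\infty(B)$ equals multiplication by $g(y_0)$, up to a packet of order $\nu-\frac12$;
- the derivative $\partial_l$ equals multiplication by $i\xi_l$, up to a packet of order $\nu+\frac12$.

So if $\varphi$ has order $\nu$, then $\mathcal L$ maps $\varphi/(\rho(y_0)|\xi|^2)$ to $\varphi$ plus a packet of order $\nu-\frac12$. Correct this defect in the same way, finitely many times, until it has order at most $-10$. Packets satisfy the boundary condition, and the remaining error is controlled by coercivity.

Write $O_\nu$ for a packet of order $\nu$ plus a function of $H^1$ norm $O(\Lambda^{-10})$. We have shown that

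$$\mathcal L^{-1}\varphi=\frac{\varphi}{\rho(y_0)|\xi|^2}+O_{\nu-5/2}.$$

The same holds for $2-\Delta$, with $1$ in place of $\rho(y_0)$.

Fix a profile $f\ne0$, and let $\psi=\psi_{y_0,\xi}$ be its packet of order zero. Then $\|\psi\|\asymp\Lambda$. Multiplication by $1_\omega$ leaves packets unchanged, and the $O(\Lambda^{-10})$ remainders pass boundedly through (12). Therefore

$$v=\frac{-i\,\xi\cdot\nabla u(y_0)}{\rho(y_0)|\xi|^2}\,\psi+O_{-3/2},\qquad \tilde v=\frac{-i\,\xi\cdot\nabla u(y_0)}{\rho(y_0)^2|\xi|^4}\,\psi+O_{-7/2},$$

and $\mathcal S\psi=\mathfrak p(y_0,\xi)\psi+O_{-9/2}$. In particular,

$$\|(\mathcal S-\mathfrak p(y_0,\xi))\psi\|\le Ct^{9/8}\|\psi\| .$$

*Counting.* Let $\mathcal Q$ be the spectral projection of $\mathcal S$ onto $[te^{-\eta},te^\eta]$. The rest of the spectrum has distance at least $c\eta t$ from $\mathfrak p(y_0,\xi)$. Hence

$$\|(I-\mathcal Q)\psi\|\le Ct^{1/8}\eta^{-1}\|\psi\|\le Ct^{1/40}\|\psi\| .$$

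For small $t$ it follows that $\|\mathcal Q\psi_{y_0,\xi}\|^2\ge c\Lambda^2$ on $\Sigma$.

For $f_1,g\in L^2(\mathbb R^d)$, Plancherel's theorem in $\xi$ gives

$$\iint\Big|\int r^{-d/2}e^{i\xi\cdot y}f_1\big((y-y_0)/r\big)\,g(y)\,dy\Big|^2d\xi\,dy_0=(2\pi)^d\|f_1\|_{L^2}^2\|g\|_{L^2}^2 .$$

Let $\|e\|=1$. On $\Sigma$, the number $w_1(\psi_{y_0,\xi},e)$ is a sum of $2d+1$ such inner integrals with coefficients $O(\Lambda)$. In each, $f_1$ is $f$ or some $\partial_lf$, and $g$ is $\bar e$ or some $\partial_l\bar e$, extended by zero. Thus

$$\iint_\Sigma|w_1(\psi_{y_0,\xi},e)|^2\le C\Lambda^2 .$$

Summing over an orthonormal basis of the range of $\mathcal Q$ gives $c\Lambda^2|\Sigma|\le C\Lambda^2\operatorname{rank}\mathcal Q$. Since $|\Sigma|\ge c\eta t^{-d/4}$, the claim follows. ∎

## B Separation of eigenvalues by a small change of the barrier

The first statement is a form of Minami's estimate. Its proof is that of [18], adapted to vectors that need not be orthogonal.

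**Proposition 7.** *Let $X$ be a real symmetric $m\times m$ matrix, and let $v_1,\dots,v_n\in\mathbb R^m$ satisfy $\sum_iv_iv_i^\top\succeq c_0I$ with $c_0>0$. For some $\theta\in[0,1]^n$, the $m$ eigenvalues of $X+\sum_i\theta_iv_iv_i^\top$ are pairwise at least $c_0/(8nm)$ apart.*

*Proof.* Choose $\theta$ uniformly at random. For an interval $J$, let $Q_J$ be the spectral projection onto $J$, and let $n_J$ be its rank.

Vary $\theta_i$ alone. The ordered eigenvalues $x_l$ are nondecreasing and piecewise analytic, with $x_l'=(e_l^\top v_i)^2$ for a suitable orthonormal eigenbasis $e_l$. By rank-one interlacing, their ranges overlap only at endpoints. Hence

$$\int_0^1v_i^\top Q_Jv_i\,d\theta_i=\sum_l\int_0^1 1_J(x_l)\,x_l'\,d\theta_i\le|J| .$$

Let $n_J^{(i)}$ be the count obtained when $\theta_i$ is replaced by an independent copy. Interlacing gives $n_J-1\le n_J^{(i)}$. Also $c_0n_J\le\sum_iv_i^\top Q_Jv_i$. Since $n_J^{(i)}$ does not depend on $\theta_i$,

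$$\mathbb E\,[n_J(n_J-1)]\le c_0^{-1}\sum_i\mathbb E\big[(v_i^\top Q_Jv_i)\,n_J^{(i)}\big]\le c_0^{-1}n\,|J|\;\mathbb E\,n_J .$$

Put $s=c_0/(8nm)$, and sum over $J=[ks,(k+2)s)$ with $k\in\mathbb Z$. These intervals cover the line twice, so the right-hand sides add up to $4nms/c_0=1/2$. For some $\theta$, therefore, none of them contains two eigenvalues. Two eigenvalues less than $s$ apart would lie in a common interval. ∎

A change of $D$ is not a rank-one perturbation. The next proof reproduces rank-one perturbations exactly on the leading eigenspace, and shows that the coupling to its complement is of second order.

**Proposition 8.** *For every sufficiently small $\varepsilon>0$ there is $D\in C(\overline\Omega)$ with $|D-1|\le\varepsilon$ such that*

$$|1-t_j(D)/t_i(D)|\ge\varepsilon^{3d+2}\qquad\text{whenever } i\ne j\text{ and }t_i(D),t_j(D)\ge5\varepsilon .$$

*Proof.* Let $V$ be the span of the eigenfunctions of $(a,w_1)$ with eigenvalue greater than $\varepsilon$. By (8) and Proposition 6, its dimension satisfies $1\le m\le C\varepsilon^{-d/4}$.

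Take real $a$-orthonormal eigenfunctions $\psi_1,\dots,\psi_m$ as a basis of $V$. Let $\Psi=(\psi_1,\dots,\psi_m)^\top$, and let $X$ be the matrix of $w_1$ in this basis. By (8), $\int\Psi\Psi^\top\succeq\beta^{-2}I$. Set

$$\alpha=\frac{\varepsilon}{128\beta^2m^5}.$$

*Step 1: representing point evaluations.* The products $\psi_i\psi_j$ span a subspace of $L^1(\Omega)$ of dimension at most $m^2$. By Auerbach's lemma, this subspace has a basis $f_l$ of unit vectors whose dual functionals also have norm one. By Hahn-Banach, those functionals are given by functions $g_l$ with $\|g_l\|_{L^\infty}=1$.

Put $g^y=\sum_lf_l(y)g_l$ and $\Xi(y)=\sum_l|f_l(y)|$. For all $y$ in a set of full measure,

$$\Psi(y)\Psi(y)^\top=\int_\Omega g^y\,\Psi\Psi^\top,\qquad \|g^y\|_{L^\infty}\le\Xi(y).$$

Moreover, $\int_\Omega\Xi\le m^2$.

The integral of $(\Psi\Psi^\top,\Xi)$ lies in the closed convex cone generated by the values of this function on that set. The ambient space has dimension at most $2m^2$. By Carathéodory's theorem, there are at most $2m^2$ points $y^{(i)}$ of the set, and weights $\omega_i\ge0$, with

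$$\sum_i\omega_i\Psi(y^{(i)})\Psi(y^{(i)})^\top\succeq\frac{I}{2\beta^2},\qquad \sum_i\omega_i\,\Xi(y^{(i)})\le2m^2 .$$

*Step 2: separating the Ritz values.* Apply Proposition 7 to $X$, with

$$v_i=\Big(\frac{\alpha\omega_i}{2m^2}\Big)^{1/2}\Psi(y^{(i)}),\qquad c_0=\frac{\alpha}{4\beta^2m^2}.$$

Using the resulting $\theta$, define

$$D=1+\frac{\alpha}{2m^2}\sum_i\theta_i\,\omega_i\,g^{y^{(i)}} .$$

Then $|D-1|\le\alpha$, and the matrix of $w_D$ on $V$ is exactly $X+\sum_i\theta_iv_iv_i^\top$. Its eigenvalues $x_1<\dots<x_m$ are pairwise separated by at least

$$\frac{\alpha}{64\beta^2m^5}=\frac{2\alpha^2}{\varepsilon}.$$

*Step 3: the complement of $V$.* Decompose $\psi=\varphi+\varphi'$, where $\varphi\in V$ and $\varphi'$ is orthogonal to $V$ for both $a$ and $w_1$. Then

$$|w_D(\varphi,\varphi')|=\Big|\int(D-1)\varphi\varphi'\Big|\le\alpha\,w_D(\varphi)^{1/2}w_D(\varphi')^{1/2}.$$

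It follows that

$$w_D(\psi)\ge(1-2\alpha^2)\,w_D(\varphi)+\tfrac12w_D(\varphi').$$

Also $a(\varphi')\le\varepsilon w_1(\varphi')\le2\varepsilon w_D(\varphi')$. Relative to the decoupled form on the right, the eigenvalues of $a$ are therefore the numbers $1/((1-2\alpha^2)x_j)$, together with others that do not exceed $4\varepsilon$.

Suppose $t_j(D)>4\varepsilon$. By min-max, $j\le m$ and $t_j(D)\le1/((1-2\alpha^2)x_j)$. In particular $x_j\le1/(2\varepsilon)$. The Rayleigh-Ritz principle gives $t_j(D)\ge1/x_j$. Together these yield

$$0\le x_j-1/t_j(D)\le2\alpha^2x_j\le\alpha^2/\varepsilon .$$

For two such indices $i\ne j$, Step 2 gives $|1/t_i(D)-1/t_j(D)|\ge\alpha^2/\varepsilon$. Hence, for small $\varepsilon$,

$$|1-t_j(D)/t_i(D)|\ge4\alpha^2\ge c\,\varepsilon^{2+5d/2}\ge2\varepsilon^{3d+2}.$$

*Step 4: continuity.* Extend $D$ by $1$ and mollify it. The mollified functions $D'$ satisfy $|D'-1|\le\alpha\le\varepsilon$, and they converge to $D$ in every $L^p$ with $p<\infty$. By the Hölder and Sobolev inequalities, $w_{D'}\to w_D$ in the norm of forms on $H^1$. Thus $t_j(D')/t_j(D)\to1$ uniformly in $j$. A sufficiently fine mollification has the stated properties. ∎

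## C Selection of interpolation nodes

The nodes $j^2$ would satisfy the product bound in (10), but Proposition 6 locates eigenvalues only approximately. We therefore aim at nodes that grow slightly faster than $j^2$. The gain from distant nodes then pays for the possible crowding of nearby ones.

**Proposition 9.** *For every sufficiently large $n$ there are a continuous $D:\overline\Omega\to[\frac12,2]$ and distinct numbers $\zeta_1,\dots,\zeta_n$ among the $t_l(D)$ that satisfy (10), with $c$ independent of $n$.*

*Proof.* All inequalities below are for $n$ large. With $c_1$ from Proposition 6, put

$$\vartheta=\frac1{\log n},\qquad \eta=\vartheta^4,\qquad x_j=\Big(\frac{c_1}{8n}\Big)^{4/d}\Big(\frac jn\Big)^{2+2\vartheta},\qquad \varepsilon=\frac{x_1}{20}.$$

Take $D$ from Proposition 8. Since $|w_D-w_1|\le\frac\varepsilon2w_1$, we have $|\log(t_l(D)/t_l(1))|\le\varepsilon\le\eta/2$ for all $l$.

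We will use the elementary count

$$\#\{i\ne j:\ |\log(i/j)|\le s\}\le2j\sinh s\le3sj,\qquad 0<s\le1.\tag{13}$$

*Choice of nodes.* Apply Proposition 6 with $t=x_j$ and width $\eta/2$. It shows that the window $[x_je^{-\eta},x_je^\eta]$ contains at least $\frac12c_1\eta\,x_j^{-d/4}\ge4\eta n$ of the $t_l(D)$. These exceed $5\varepsilon$, so they are distinct and separated as in Proposition 8.

Windows $i$ and $j$ can meet only if $|\log(i/j)|\le\eta$. By (13), each window meets at most $3\eta n$ others. We can therefore choose distinct eigenvalues $\zeta_j$, one from each window in turn.

Since $(j/n)^{2\vartheta}\ge e^{-2}$, the first inequality in (10) holds.

For the second, fix $j$. Call $i\ne j$ *far* if $|\log(i/j)|>2\vartheta^3$, and *near* otherwise.

*Far indices.* The number $\log(\zeta_j/\zeta_i)$ differs from $(2+2\vartheta)\log(j/i)$ by at most $2\eta<\vartheta|\log(j/i)|$. It therefore has the sign of $\log(j/i)$, and its modulus is at least $(2+\vartheta)|\log(j/i)|$. Hence

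$$|1-\zeta_j/\zeta_i|\ge\max\{1,(j/i)^\vartheta\}\,\big|1-j^2/i^2\big| .$$

Every $i\le j/2$ is far, and for these the first factor is at least $2^\vartheta$. There are at least $(j-1)/2$ such indices.

*Near indices.* By (13) there are at most $6\vartheta^3j$ of these, and each satisfies $|1-j^2/i^2|\le1$. Proposition 8 gives

$$|1-\zeta_j/\zeta_i|\ge\varepsilon^{3d+2}\ge n^{-C}\ge e^{-C/\vartheta}\,\big|1-j^2/i^2\big| .$$

*The product.* Multiplying the two estimates, and using $6C\vartheta\le\frac12\log2$, we obtain

$$\prod_{i\ne j}|1-\zeta_j/\zeta_i|\ \ge\ 2^{\vartheta(j-1)/2}\,e^{-6C\vartheta^2j}\prod_{i\ne j}\big|1-j^2/i^2\big|\ \ge\ \frac12\prod_{i\ne j}\big|1-j^2/i^2\big| .$$

Finally, factoring $i^2-j^2$ gives

$$\prod_{1\le i\le n,\ i\ne j}\big|1-j^2/i^2\big|=\frac{(n-j)!\,(n+j)!}{2\,(n!)^2}\ge\frac12 .$$

This proves the second inequality in (10). ∎
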